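# Semidefinite Inner Approximations of Completely Positive Reformulations: The Cost of a Fourth Equality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inner approximation of the completely positive cone gives an upper bound for a mixed binary quadratic program only if it meets the feasible region of Burer's reformulation. We ask how large a semidefinite representable inner approximation must be to do so for every feasible instance with $n$ variables, at most $m\le n$ equality constraints, and $\tau$-bit integer constraint data, where $n$ and $m$ are fixed. For $m\le3$, one approximation works for all $\tau$. For $m\ge4$, we prove that the size must grow at least as a fixed power of $\tau$. For sums of cones of any fixed size $k\ge6m$, the least number of summands is $\Theta(\tau^{m-2})$. The same methods apply to worst-case error bounds for objectives with bounded coefficients. For standard quadratic programs in just five variables, every inner approximation of size $k\ge 2$ has error at least $\exp(-k^{O(1)})$. For a fixed number $n\ge5$ of variables, the best error of a sum of $N$ cones of fixed size $k\ge6n$ is $\exp(-\Theta(N^{1/(n-3)}))$.

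**Key words:** Completely positive cone, mixed binary quadratic programs, inner approximations, semidefinite representations, lower bounds.

**AMS Subject Classifications:** 90C20, 90C22, 90C26, 14P10.

## 1 Introduction

Let
$$\mathcal{CP}^n:=\operatorname{conv}\{uu^T:u\in\mathbb R^n_+\}$$
denote the completely positive cone. By a theorem of Burer [7], a mixed binary quadratic program in $n$ variables can be written as a linear optimization problem over an affine section of $\mathcal{CP}^{n+1}$. Yıldırım [21] studied the effect of replacing this cone by a convex subcone $\mathcal I$. He characterized when the resulting problem is feasible, and showed that a polyhedral $\mathcal I$ amounts to a search over finitely many candidates. For rational grids, he derived error bounds that decay as a power of the number of generators.

Semidefinite representable inner approximations, such as those of [11, 13], are not confined to finitely many candidates. In this paper, we study how much they can gain. We say that a cone has *size at most $k$* if it is a linear image of a linear section of the cone of $k\times k$ positive semidefinite matrices, with arbitrary real coefficients. An *$(N,k)$-sum* is a sum of at most $N$ cones of size at most $k$, and has size at most $Nk$. The polyhedral cones of [20, 21] are $(N,1)$-sums, and the cones of [11] are $(N,3)$-sums.

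We make three contributions.

First, we show that a subcone of $\mathcal{CP}^5$ of size $k\ge2$ cannot approximate $\mathcal{CP}^5$ to an accuracy better than $\exp(-k^{O(1)})$ (see Proposition 3.1). Consequently, remaining feasible on all feasible instances with four equality constraints and $\tau$-bit data requires size $\Omega(\tau^c)$, where $c>0$ is an absolute constant. With three constraints, the size need not depend on $\tau$.

Second, for fixed $n\ge m\ge4$ and $k\ge6m$, we show that the least $N$ for which an $(N,k)$-sum handles $m$ constraints is $\Theta(\tau^{m-2})$ (see Corollary 4.1). The exponent therefore jumps from zero to two at the fourth constraint.

Third, we determine the optimal convergence rate of such sums, in fixed dimension, for standard and box-constrained quadratic programs (see Corollaries 4.2 and 4.3). The lower bounds also cover cones tailored to the feasible region, a direction proposed at the end of [21].

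The closest earlier result is due to Bodirsky, Kummer and Thom [4]. Answering a question of Scheiderer [18], they proved that $\mathcal{CP}^5$ has no semidefinite representation (see also [16]). That theorem gives no rate, and Proposition 3.1 supplies one by a different argument. Lemma 4.2 strengthens it in another direction, by showing that the rank one matrices near a single binomial hypersurface are already an obstruction. The lower bounds of [12, 14] concern growing dimension and do not grow with the accuracy when the dimension is fixed. Our construction is related to the ellipsoidal covers of [9] and to the exact formulations of Sturm and Zhang [19].

Section 2 recalls Burer's reformulation and reduces feasibility to a geometric property. Section 3 treats general semidefinite inner approximations. Section 4 treats sums and discusses error bounds. Section 5 contains closing remarks.

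### 1.1 Notation

We write $\mathcal S^k_+$ for the positive semidefinite cone, $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product, $e_j$ for the unit vectors, and $e$ for the vector of ones. For $x\in\mathbb R^m$, we set $M(x):=[1;x][1;x]^T$, with rows and columns indexed from zero. For a positive vector $z$, we set $z^\lambda:=\prod_i z_i^{\lambda_i}$. A quadratic form, or its matrix, is *copositive* if it is nonnegative on the nonnegative orthant. The facts that we use about semialgebraic sets and real closed fields can be found in [3].

## 2 Burer's Reformulation and a Reduction

Consider the problem
$$\text{(BQP)}\quad\min\{x^TQx+2c^Tx:\ a_i^Tx=b_i\ (i=1,\dots,m),\ x\in\mathbb R^n_+,\ x_j\in\{0,1\}\ (j\in B)\},$$
with feasible region $F$. Burer's reformulation (CP) minimizes $\langle Q,X\rangle+2c^Tx$ over
$$\mathcal F:=\left\{\begin{bmatrix}1&x^T\\x&X\end{bmatrix}\in\mathcal{CP}^{n+1}:\ a_i^Tx=b_i,\ a_i^TXa_i=b_i^2\ (i\le m),\ X_{jj}=x_j\ (j\in B)\right\}.$$
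It is exact if the linear constraints imply $x_j\le1$ for $j\in B$ [7]. In any case, $M(x)\in\mathcal F$ for all $x\in F$.

We call a convex cone $\mathcal I\subseteq\mathcal{CP}^{n+1}$ *$(m,\tau)$-universal* if $\mathcal I\cap\mathcal F\ne\emptyset$ for every feasible instance with at most $m$ equality constraints whose data $a_i,b_i$ consist of integers of absolute value at most $2^\tau$.

For $x\in\mathbb R^m$ and $Y\in\mathcal S^{m+1}_+$, define
$$\psi_x(Y):=\sum_{j=1}^m\left(Y_{jj}-2x_jY_{0j}+x_j^2Y_{00}\right).$$
If $Y$ is the Gram matrix of $v_0,\dots,v_m$, then $\psi_x(Y)=\sum_j\|v_j-x_jv_0\|^2$. Hence, for $x\in[0,1]^m$ and $\varepsilon\le1$,
$$Y_{00}=1,\quad\psi_x(Y)\le\varepsilon\quad\Longrightarrow\quad|Y_{ij}-M(x)_{ij}|\le3\sqrt\varepsilon\ \text{ for all }i,j.\tag{1}$$
A convex cone $\mathcal I\subseteq\mathcal{CP}^{m+1}$ is *$\varepsilon$-dense* if, for every $x\in[0,1]^m$, it contains some $Y$ with $Y_{00}=1$ and $\psi_x(Y)<\varepsilon$.

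**Proposition 2.1** *Let $m\le n$. Every $(m,\tau)$-universal cone in $\mathcal{CP}^{n+1}$ has a linear image that is an $m4^{-\tau}$-dense subcone of $\mathcal{CP}^{m+1}$.*

*Proof.* Define $T:\mathbb R^{n+1}\to\mathbb R^{m+1}$ by $Tu=(u_0,\dots,u_{m-1},u_m+\dots+u_n)$. Since $T$ is nonnegative, $T\mathcal IT^T\subseteq\mathcal{CP}^{m+1}$. Given $\bar x\in[0,1]^m$, let $b$ be an integer vector nearest to $2^\tau\bar x$. Consider the instance with $B=\emptyset$ and constraints $2^\tau(T[1;x])_i=b_i$, $i=1,\dots,m$. For $Y\in\mathcal I\cap\mathcal F$, we obtain $\psi_{\bar x}(TYT^T)=\|2^{-\tau}b-\bar x\|^2<m4^{-\tau}$. □

Linear maps increase neither the size nor the number of summands. Note also that these instances are continuous and bounded, and differ only in their right-hand sides.

We use the following part of the factorization theorem of [10].

**Lemma 2.1** *Let $\pi$ be a linear map and $\mathcal L$ a linear subspace such that $\pi(\mathcal S^k_+\cap\mathcal L)\subseteq\mathcal{CP}^n$. For each copositive $Q$, there is $U(Q)\in\mathcal S^k_+$ such that $\langle Q,\pi(Z)\rangle=\langle U(Q),Z\rangle$ for all $Z\in\mathcal S^k_+\cap\mathcal L$.*

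*Proof.* Restrict to the smallest face of $\mathcal S^k_+$ containing $\mathcal S^k_+\cap\mathcal L$. Slater's condition holds on this face, so conic duality applies. □

Both of our lower bounds use the copositive Horn form
$$h(z):=(z_1-z_2+z_3)^2+d^2+2d(z_1-z_3)+2z_2(z_4+z_5),\qquad d:=z_4-z_5.\tag{2}$$
It equals $(\sum_i z_i)^2-4\sum_i z_iz_{i+1}$, with indices modulo five. Its restriction to any three cyclically consecutive variables is $(z_{i-1}-z_i+z_{i+1})^2$. Moreover,
$$h(\eta,\eta,t,z_4,z_5)=(t-d)^2+4\eta z_4,\qquad h(t,\eta,\eta,z_4,z_5)=(t+d)^2+4\eta z_5.\tag{3}$$

## 3 General Semidefinite Inner Approximations

In this section, we impose no structure on the semidefinite representation. We begin with a form of the elliptical potential argument used in learning theory (see, e.g., [1]).

**Lemma 3.1** *Let $\delta>0$. Each of the following conclusions holds for all but at most $r\log_2(1+\delta^{-2})$ indices $j\in\{1,\dots,N\}$.*

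*(i) If $u_1,\dots,u_N$ lie in an $r$-dimensional space and have seminorm at most one, then there are $\kappa_i\in\mathbb R$ with $\sum_{i<j}|\kappa_i|\le N$ and $\|u_j-\sum_{i<j}\kappa_iu_i\|\le N\delta$.*

*(ii) Suppose that an $N\times N$ matrix $\Phi$ has rank at most $r$, that its entries are bounded in absolute value by $A$, and that those strictly on one side of the diagonal are bounded by $\delta A$. Then $|\Phi_{jj}|\le2N\delta A$.*

*Proof.* On the span of the $u_i$, let $V_j:=\delta^2\sum_{i\le N}u_iu_i^T+\sum_{i<j}u_iu_i^T$. Then
$$\prod_{j=1}^N\left(1+u_j^TV_j^{-1}u_j\right)=\frac{\det V_{N+1}}{\det V_1}\le(1+\delta^{-2})^r.$$
Thus $u_j^TV_j^{-1}u_j\le1$, apart from the stated number of exceptions. For such $j$, set $\kappa_i:=u_i^TV_j^{-1}u_j$. We have
$$u_j=\sum_{i<j}\kappa_iu_i+\delta^2\sum_{i\le N}\kappa_iu_i,\qquad\sum_{i<j}\kappa_i^2+\delta^2\sum_{i\le N}\kappa_i^2\le1,$$
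which proves (i). For (ii), transpose $\Phi$ if necessary so that the small entries lie above the diagonal. Apply (i) to the rows of $\Phi/A$ with the maximum norm, and read off entry $j$. □

**Proposition 3.1** *There is an absolute constant $C$ such that every $\varepsilon$-dense cone $\mathcal I\subseteq\mathcal{CP}^5$ of size at most $k$, where $k\ge2$, satisfies $\varepsilon\ge2^{-k^C}$.*

The two identities in (3) give the product $td$ opposite signs, and both apply when $t=\eta$. We show that a small representation must, at most scales, follow both of them.

*Proof.* Write $\mathcal I=\pi(\mathcal S^k_+\cap\mathcal L)$, and define
$$\mu:=k^{C_2},\quad R:=2^\mu,\quad W:=2C_1k^3\mu,\quad\ell:=W^3,\quad\Lambda:=2^{k^{C_0}}\ell^6.$$
The absolute integer constants $C_0$ and $C_1$ are determined in Steps 1 and 5, independently of $C_2$. We take the integer $C_2$ so large that $R\ge(100kW\ell\Lambda)^4$ for all $k\ge2$. Since $\mu\ell=k^{O(1)}$, it suffices to derive a contradiction from $\varepsilon\le R^{-7\ell}$.

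*Step 1: A smooth choice of lifts.* For $p\in\{0,\dots,\ell\}^3$ and $w\in[1/2,1]$, let $x=(R^{-p_1},R^{-p_2},R^{-p_3},w)$. Let $Z(p,w)$ be the matrix of least Frobenius norm in
$$\{Z\in\mathcal S^k_+\cap\mathcal L:\ \pi(Z)_{00}=1,\ \psi_x(\pi(Z))\le\varepsilon\}.$$
A matrix that satisfies the last inequality strictly remains admissible for nearby $w$. By compactness, $Z(p,\cdot)$ is bounded.

Let $\alpha(w)$ be a column of $Z(p,w)^{1/2}$. Choose a basis $\alpha(w_1),\alpha(w_2),\dots$ of the span of its values whose volume is at least half the supremum over all such bases. By Cramer's rule, $\alpha(w)=\sum_i f_i(w)\alpha(w_i)$ with $|f_i|\le2$.

We now partition the interval as in Yomdin [22]. Call $w$ *singular* for $f_i$ unless $f_i',f_i'',f_i'''$ exist and each has constant sign in $\{-,0,+\}$ near $w$. Since $f_i$ is semialgebraic, the singular points form a finite set. This set is defined by a formula with $O(1)$ quantifier blocks, $O(k^2)$ variables, and $O(k^2)$ polynomials of bounded degree. Quantifier elimination [3, Chapter 14] converts such a formula into one with $2^{k^{O(1)}}$ polynomials of degree $2^{k^{O(1)}}$. Hence there are $2^{k^{O(1)}}$ singular points.

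Considering all $p$, all columns and all $i$, we find an interval $(w_0-3\sigma,w_0+3\sigma)\subset[1/2,1]$ with no singular points and $1/\sigma\le2^{k^{O(1)}}\ell^3$. On this interval, $f_i'$ and $f_i''$ are monotone. Comparison with difference quotients gives $|f_i'|=O(\sigma^{-1})$ and $|f_i''|=O(\sigma^{-2})$ on $[w_0-\sigma,w_0+\sigma]$. Therefore, for a suitable $C_0$, every $\beta\in\mathbb R^k$ and every $|d|\le1/\Lambda$ satisfy
$$|\beta^T\alpha'(w_0)|\le\tfrac13\Lambda S,\qquad|\beta^T(\alpha(w_0+d)-\alpha(w_0)-d\alpha'(w_0))|\le\tfrac13\Lambda d^2S,\tag{4}$$
where $S:=\sup_w|\beta^T\alpha(w)|$.

*Step 2: Low rank arrays.* For $q$ in the grid $\{0,\dots,\ell-1\}^3$, let $U_q$ be the matrix that Lemma 2.1 assigns to the form $h(R^{q_1}x_1,R^{q_2}x_2,R^{q_3}x_3,x_4,w_0x_0)$. Define
$$g_d(p,q):=U_q^{1/2}Z(p,w_0+d)^{1/2},$$
and let $g'$ be its derivative at $d=0$. Write $R^{q-p}$ for the vector with entries $R^{q_i-p_i}$. By (1),
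$$\left|\,\|g_d(p,q)\|_F^2-h(R^{q-p},w_0+d,w_0)\right|\le75\sqrt\varepsilon\,R^{2\ell}\le R^{-\ell}.\tag{5}$$

We say that $(p,q)$ has *type $(\eta,t)$* if $R^{q-p}=(\eta,\eta,t)$. For such a pair, $\eta\ge R^{-\ell}$, so (3) and (5) give $\|g_d\|_F\le|t-d|+3\sqrt\eta$ whenever $w_0+d\in[1/2,1]$. Let $G_d$ be any fixed entry of $g_d$, and let $G'$ be the same entry of $g'$. By (4), for $|d|\le1/\Lambda$,
$$\begin{gathered}|G_d|\le|t-d|+3\sqrt\eta,\qquad|G'|\le\Lambda(1+t+\sqrt\eta),\\|G_d-G_0-dG'|\le\Lambda d^2(1+t+\sqrt\eta).\end{gathered}\tag{6}$$
Moreover, $G_d(p,q)=\beta_q^T\alpha_p(w_0+d)$, where $\beta_q$ is a row of $U_q^{1/2}$ and $\alpha_p$ is a column as in Step 1.

The pair $(q+e,q)$ has type $(1/R,1/R)$. At this pair, take $d=R^{-1/4}$. Then (3) and (5) give $\|g_d\|_F\ge d-d^4$ and $\|g_0\|_F\le4d^2$. By (6),
$$\|g'(q+e,q)\|_F\ge1-d^3-4d-3k\Lambda d\ge\tfrac12\quad\text{for every }q.\tag{7}$$

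In the remaining steps, we fix one entry and prove that $|G'(q+e,q)|<1/(2k)$ for all but $O(k\mu\ell^3/W)$ grid points $q$.

*Step 3: Separating the terms of orders $t$ and $\sqrt\eta$.* Partition the grid into maximal arithmetic progressions with difference $v:=3W(2,2,1)$. There are at most $15W\ell^2$ of them. Along each progression, $q_1-q_2$ and $q_1-2q_3$ are constant. Hence the seminorm
$$\|u\|:=\max_{p:\ p_1-p_2=q_1-q_2}\frac{|u^T\alpha_p(w_0)|}{R^{-p_3}+3R^{(q_1-2q_3-p_1)/2}}$$
depends only on the progression. The denominator equals $R^{-q_3}(t+3\sqrt\eta)$, so $\|R^{-q_3}\beta_q\|\le1$ by (6).

Apply Lemma 3.1(i) to these vectors, in increasing order of $q_3$, with $\delta=R^{-2W}$. We discard the exceptions, of which there are $O(k\mu W^2\ell^2)=O(k\mu\ell^3/W)$ in total. For each remaining $q$, there are coefficients with $\sum_{j\ge1}|\kappa_j|\le\ell$ such that
$$\Big|G_0(p,q)-\sum_j\kappa_jc_j^{-1}G_0(p,q-jv)\Big|\le\ell R^{-2W}(t+3\sqrt\eta),\qquad c_j:=R^{-3Wj},$$
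whenever $(p,q)$ has type $(\eta,t)$.

Suppose that $t,\eta\in[R^{-W},R^W]$. The right-hand side is then at most $4\ell\sqrt\eta$. The pair $(p,q-jv)$ has type $(c_j^2\eta,c_jt)$. Using (6) with $d=c_jt$, we obtain
$$|c_j^{-1}G_0(p,q-jv)+tG'(p,q-jv)|\le3\sqrt\eta+3\Lambda c_jt^2\le6\Lambda\sqrt\eta.$$
Define $\theta(p,q):=-\sum_j\kappa_jG'(p,q-jv)$. This is the inner product of $\alpha_p'(w_0)$ with a vector that depends only on $q$. For pairs of type $(\eta,t)$ in the stated range,
$$|\theta|\le3\ell\Lambda,\qquad|G_0-t\theta|\le10\ell\Lambda\sqrt\eta.\tag{8}$$

*Step 4: Identifying $\theta$.* Fix $t=1/R$. Partition the grid into $O(\ell^3/W)$ progressions with difference $(1,1,0)$ and at most $W$ members each. For remaining points $q$ and $q'=q+i(1,1,0)$ of one progression, the pair $(q+e,q')$ has type $(\eta,t)$ with $\eta=R^{i-1}$. Evaluating at this pair, set
$$\Phi_{qq'}:=\frac1{\sqrt\eta}\left(\frac{G_0-G_t}{t}-\theta\right).$$
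Since $\eta$ is a function of $q$ times a function of $q'$, the matrix $\Phi$ has rank at most $2k$.

By (8) and the bound $|G_t|\le3\sqrt\eta$, all entries of $\Phi$ are bounded by $13\ell\Lambda R$. If $i\ge1$, then $\eta\ge1$, and (6) gives $|G_0-G_t|/t\le6\Lambda\sqrt\eta$. These entries are therefore bounded by $9\ell\Lambda$.

We apply Lemma 3.1(ii) with $\delta=1/R$ and discard $O(k\mu)$ points from each progression. The other diagonal entries are bounded by $26W\ell\Lambda$. On the diagonal, $\eta=1/R$ and $|(G_0-G_t)/t+G'|\le3\Lambda/R$. Thus
$$|G'+\theta|\le29W\ell\Lambda R^{-1/2}\quad\text{at }(q+e,q).\tag{9}$$

*Step 5: The contradiction.* By the second identity in (3), Steps 3 and 4 remain valid if we exchange coordinates 1 and 3 and replace $d$ by $-d$. After discarding $O(k\mu\ell^3/W)$ more points, we obtain an array $\tilde\theta$ of the same form as $\theta$. It satisfies (8) when $R^{q-p}=(t,\eta,\eta)$, and
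$$|G'-\tilde\theta|\le29W\ell\Lambda R^{-1/2}\quad\text{at }(q+e,q).\tag{10}$$

Now partition the grid into $O(\ell^3/W)$ progressions with difference $2e$ and at most $W/2$ members each. For remaining points $q$ and $q'=q+2ie$ of one progression, both versions of (8) apply to $(q+e,q')$, with $t=\eta=R^{2i-1}$. The matrix with entries $(\theta-\tilde\theta)(q+e,q')$ has rank at most $k$. Its entries are bounded by $6\ell\Lambda$, and by $20\ell\Lambda R^{-1/2}$ if $i\ge1$.

By Lemma 3.1(ii), all but $O(k\mu)$ of its diagonal entries are bounded by $20W\ell\Lambda R^{-1/2}$. For the corresponding points $q$, (9) and (10) yield
$$2|G'(q+e,q)|\le78W\ell\Lambda R^{-1/2}<1/k.$$

Over all $k^2$ entries, we have discarded $O(k^3\mu\ell^3/W)$ points. This is less than $\ell^3$ if $C_1$ is large enough. Any remaining point satisfies $\|g'(q+e,q)\|_F<1/2$, contradicting (7). □

Combining Propositions 2.1 and 3.1 gives the following result.

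**Corollary 3.1** *There is an absolute constant $c>0$ such that, for $n\ge m\ge4$, every $(m,\tau)$-universal cone in $\mathcal{CP}^{n+1}$ has size $\Omega(\tau^c)$.*

## 4 Sums of Cones of Bounded Size

In this section, we obtain matching bounds for $(N,k)$-sums. In logarithmic coordinates, a summand of bounded size can cover a neighborhood of a plane, but it cannot cover a neighborhood of a three-dimensional subspace.

### 4.1 A Construction

Recall that a positive semidefinite and entrywise nonnegative matrix of order at most four is completely positive [15]. In particular, $\mathcal{CP}^4$ has size at most 10.

For $m\ge4$, let $\rho:=1/(28\sqrt m)$. Let $\mathcal K$ consist of all $Y\in\mathcal S^{m+1}_+$ such that $Y_{12}\ge0$ and
$$|Y_{ij}-Y_{0i}|\le\rho Y_{0i},\qquad Y_{jj}-2Y_{0j}+Y_{00}\le\rho^2Y_{00},\qquad i=1,2,\quad j=3,\dots,m.$$
This cone has size at most $6m$. It contains $M(x)$ whenever $x_1,x_2\ge0$ and $|x_j-1|\le\rho$ for $j\ge3$.

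**Lemma 4.1** *We have $\mathcal K\subseteq\mathcal{CP}^{m+1}$.*

*Proof.* Let $Y\in\mathcal K$ be the Gram matrix of $v_0,\dots,v_m\in\mathbb R^{m+1}$. We seek a linear isometry that maps these vectors into a nonnegative orthant. If $v_0=0$, then $v_j=0$ for $j\ge3$, and the claim is clear. Otherwise, scale so that $\|v_0\|=1$. Put $f_j:=v_j-v_0$ for $j\ge3$ and $s_i:=\langle v_0,v_i\rangle\ge0$ for $i=1,2$. Then $\|f_j\|\le\rho$ and $|\langle f_j,v_i\rangle|\le\rho s_i$.

We may take $v_1$ and $v_2$ to be unit vectors, replacing a zero vector by $v_0$, and we may assume $s_1\ge s_2$. If $s_2>1/\sqrt2$, replace $v_2$ by a unit vector at angle $\pi/4$ to $v_0$ whose conic hull with $v_0$ contains the old $v_2$. The new vector makes an angle of at most $\pi/2$ with $v_1$. It therefore suffices to treat the case
$$\langle v_1,v_2\rangle\ge0,\qquad s_2\le\min\{s_1,1/\sqrt2\},\qquad|\langle f_j,v_i\rangle|\le2\rho s_i.$$

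Let $E:=\operatorname{span}\{v_0,v_1,v_2\}$. Let $p$ be a longest vector of $E$ that is orthogonal to $v_0$ and $v_2$ and satisfies $\|p\|\le1/2$ and $|\langle p,v_1\rangle|\le s_1/2$. Define
$$v_\pm:=v_0-\tfrac12s_2v_2\pm p.$$
The four vectors $v_1,v_2,v_+,v_-$ span $E$ and have nonnegative inner products. By [15], some linear isometry $T$ on $E$ maps them to nonnegative vectors. In particular, $Tv_0\ge0$.

Write the projection of $f_j$ onto $E$ as $f=\alpha v_0+\beta v_2+f'$, where $f'$ is orthogonal to $v_0$ and $v_2$. Taking inner products with $v_0$, $v_2$ and $v_1$ gives
$$|\alpha|\le4\rho,\qquad|\beta|\le6\rho s_2,\qquad|\langle f',v_1\rangle|\le12\rho s_1.$$
Since also $\|f'\|\le\rho$, the choice of $p$ implies $f'=\gamma p$ with $|\gamma|\le24\rho$. Because $\rho\le1/56$, all coefficients in
$$v_0+2f=\left(\tfrac12+\alpha+\gamma\right)v_++\left(\tfrac12+\alpha-\gamma\right)v_-+\left(\left(\tfrac12+\alpha\right)s_2+2\beta\right)v_2$$
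are nonnegative. Hence $T(v_0+f)\ge\frac12Tv_0$.

Finally, let $\xi$ be a uniformly random sign vector in an orthonormal basis of $E^\perp$. For $v=v^E+v^\perp$, set $T_\xi v:=Tv^E+\langle\xi,v^\perp\rangle Tv_0$. Then $\mathbb E\langle T_\xi v,T_\xi v'\rangle=\langle v,v'\rangle$. Furthermore, $T_\xi v_i=Tv_i\ge0$ for $i\le2$, and $T_\xi v_j\ge(\frac12-\rho\sqrt m)Tv_0\ge0$ for $j\ge3$. Stacking the maps $T_\xi$, suitably normalized, gives the required isometry. □

**Proposition 4.1** *For fixed $m\ge4$ and every $\ell\ge1$, there is an $(O(\ell^{m-2}),6m)$-sum in $\mathcal{CP}^{m+1}$ that contains $M(x)$ for all $x\in[2^{-\ell},2^\ell]^m$.*

*Proof.* Add the cones $D\mathcal KD$, where $D=\operatorname{Diag}(1,1,1,d_3,\dots,d_m)$ and each $d_j$ ranges over the integer powers of $1+\rho$ in $[2^{-\ell-1},2^\ell]$. □

### 4.2 An Obstruction Near Binomial Hypersurfaces

We say that a cone $\mathcal J$ *$\eta$-reaches* a positive vector $x$ if it contains some $Y$ with $Y_{00}=1$ and
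$$Y_{jj}-2x_jY_{0j}+x_j^2\le\eta^2x_j^2\quad\text{for all }j\ge1.$$
This notion is compatible with rescaling and deleting coordinates of $x$.

**Lemma 4.2** *For every $k$ and every $\nu\in\mathbb Z^4\setminus\{0\}$, there is a constant $C$ with the following property. If $0<\delta\le1/2$ and $0<\eta\le\delta^C$, then no cone $\mathcal J\subseteq\mathcal{CP}^5$ of size at most $k$ $\eta$-reaches every point of*
$$\{x\in[\eta,1/\eta]^4:\ |x^\nu-1|\le\delta\}.$$

The use of Hahn series in the proof follows [4]. The normalization in Step 1 is a form of the rescaling in [5]. The rigidity fact in Step 3 comes from Powers and Reznick [17] (see also [4, Example 3.4]).

*Proof.* Let $\varphi(\delta)$ be the infimum of those $\eta\in(0,1]$ for which such a cone exists. This function is nondecreasing and semialgebraic. If it is positive, it is bounded below by a power of $\delta$, and the lemma follows. Suppose, then, that $\varphi(\delta)=0$ for some $\delta$.

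*Step 1: Passing to the limit.* Fix finitely many positive points $x$ with $|x^\nu-1|\le\delta$. For arbitrarily small $\eta$, a single cone $\eta$-reaches all of them. Denote the corresponding matrices by $Y(x)$ and their lifts by $Z(x)$. By Lemma 2.1, $\langle Q,Y(x)\rangle=\langle U(Q),Z(x)\rangle$ for all copositive $Q$.

Restrict to the sum of the ranges of the $Z(x)$. After a change of basis, the identity matrix maximizes the determinant over the convex hull of the matrices $Z(x)/\operatorname{tr}M(x)$. First-order optimality gives $\operatorname{tr}Z(x)\le k\operatorname{tr}M(x)$. For small $\eta$, we also have $\operatorname{tr}U(Q)\le2\|Q\|_F$.

These bounds do not depend on the finite set. Letting $\eta\to0$ and applying Tychonoff's theorem, we obtain $U(Q),Z(x)\in\mathcal S^k_+$ such that $\langle Q,M(x)\rangle=\langle U(Q),Z(x)\rangle$ for all copositive $Q$ and all positive $x$ with $|x^\nu-1|\le\delta$.

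We now use homogeneous coordinates $z_1,\dots,z_5$ and extend $\nu$ to a vector in $\mathbb Z^5$ with zero sum. Let $\mathcal L'$ be the linear space of pairs $(Y,Z)$ with $\langle Q,Y\rangle=\langle U(Q),Z\rangle$ for all copositive $Q$. We have shown that
$$z>0,\quad|z^\nu-1|\le\delta\quad\Longrightarrow\quad(zz^T,VV^T)\in\mathcal L'\ \text{ for some }k\times k\text{ matrix }V.\tag{11}$$

*Step 2: Passing to monomials.* Choose $\gamma\in\mathbb R^5$ such that the rational solutions of $\gamma^T\lambda=0$ are exactly the rational multiples of $\nu$. The germs at $1^+$ of semialgebraic functions of $w$ form a real closed field. So do the Hahn series in $T$ with coefficients in that field and exponents in $\gamma^T\mathbb Q^5$. By the Tarski principle, (11) holds over the latter field.

Fix an index $p$ with $\nu_p\ne0$. Apply (11) to the point $\zeta$ with $\zeta_p=wT^{\gamma_p}$ and $\zeta_i=T^{\gamma_i}$ for $i\ne p$. For every real copositive $Q$, the element $\zeta^TQ\zeta$ is then a sum of squares from the real span of the entries of $V$. Take a basis $u_1,\dots,u_r$ of this span that is adapted to the filtration by leading exponents. Its leading terms $f_i(w)T^{\omega_i}$ are linearly independent over $\mathbb R$.

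For real $\sigma>0$, the substitution $T^\omega\mapsto\sigma^\omega T^\omega$ is a field automorphism that multiplies $\zeta_i$ by $\sigma^{\gamma_i}$. Since copositivity is invariant under positive diagonal scaling, we obtain
$$\zeta^TQ\zeta=\sum_{i,j}G_{ij}(\sigma)u_i^\sigma u_j^\sigma,\qquad u_i^\sigma:=\sigma^{-\omega_i}u_i(\sigma T),$$
with a real matrix $G(\sigma)\succeq0$. As $\sigma\to0$, each coefficient of $u_i^\sigma u_j^\sigma$ converges to that of $f_if_jT^{\omega_i+\omega_j}$. If $G(\sigma)$ were unbounded, a normalized limit would give a nontrivial vanishing sum of squares of linear combinations of the leading terms. This is impossible, so we may pass to a limit point of $G(\sigma)$.

The $f_i$ are analytic on a common interval. After rescaling $w$ and $Q$, we may assume that this interval contains 1 in its interior. Identify $T^{\gamma^T\lambda}$ with the function $z^\lambda$ on $\mathcal T:=\{z>0:z^\nu=1\}$. We conclude that there is a finite set $A\subset\mathbb Q^5$, whose elements are distinct modulo $\mathbb Q\nu$, such that every copositive $Q$ satisfies
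$$(D_wz)^TQ(D_wz)=\Big\|\sum_{\lambda\in A}b_\lambda(w)z^\lambda\Big\|^2,\qquad z\in\mathcal T,\quad w\text{ near }1.\tag{12}$$
Here $D_w$ multiplies coordinate $p$ by $w$, and the maps $b_\lambda$ are analytic with values in $\mathbb R^r$. The set $A$ does not depend on $Q$.

*Step 3: Refuting (12).* We use two facts. First, extreme exponents cannot cancel in a sum of squares, so $b_\lambda\ne0$ implies that $2\lambda$ lies in the Newton polytope of the left-hand side.

Second, if $(z_1-z_2+z_3)^2=\|\sum b_\lambda z^\lambda\|^2$ in three independent variables, then $b_{e_1}=-b_{e_2}=b_{e_3}$ is a unit vector. Indeed, by the first fact, each component of the sum is a form of degree $D$ in $y_i=z_i^{1/D}$, for some $D$. It vanishes on an arc of the irreducible curve $y_1^D-y_2^D+y_3^D=0$, and is therefore a constant multiple of $z_1-z_2+z_3$.

*Case 1: $\nu$ has exactly two nonzero entries.* Label them 4 and 5, with $p=4$. Apply (12) to $h$, with $z_4=z_5=1$ and $w=1+d$. Collecting terms gives
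$$h(z_1,z_2,z_3,1+d,1)=\Big\|\sum_\lambda b_\lambda(d)z^\lambda\Big\|^2,$$
where the exponents lie in $\operatorname{conv}\{0,e_1,e_2,e_3\}$. By (2) and the second fact, the terms of highest degree show that $b_{e_1}(d)=b_{e_3}(d)$ is a unit vector.

For $d<0$, the left-hand side vanishes at $z=(-d,0,0)$. Hence $\sum_{0\le s\le1}b_{se_1}(d)(-d)^s=0$. Comparing integer powers of $-d$ gives $b_0(d)=d\,b_{e_1}(d)$. For $d>0$, the zero $(0,0,d)$ similarly gives $b_0(d)=-d\,b_{e_3}(d)$. By analyticity, both identities hold near zero. Thus $b_{e_1}=-b_{e_3}$, a contradiction.

*Case 2: $\nu$ has at least three nonzero entries.* After relabeling and possibly changing the sign of $\nu$, we have $\nu_1,\nu_3>0$. The vectors $e_1,\dots,e_5$ are distinct modulo $\mathbb Q\nu$, so we may assume that they belong to $A$. Apply (12), with $w=1$, to diagonal scalings of $h$. For every $\sigma>0$, this gives
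$$h(z)=\Big\|\sum_{\lambda\in A}b_\lambda^\sigma z^\lambda\Big\|^2\quad\text{on }\{z>0:z^\nu=\sigma\}.$$

Let $S$ be one of $\{2,3,4\}$, $\{3,4,5\}$, $\{4,5,1\}$, $\{5,1,2\}$. Since $S$ omits 1 or 3, there is a vector $\xi$ that vanishes on $S$, is positive elsewhere, and satisfies $\nu^T\xi=1$. Substitute $\sigma^{\xi_i}z_i$ for $z_i$, with $z\in\mathcal T$, and let $\sigma\to0$. The left-hand side tends to the restriction of $h$ to $S$. The coefficients $\sigma^{\xi^T\lambda}b^\sigma_\lambda$ stay bounded, because the monomials are linearly independent on $\mathcal T$.

The variables in $S$ are independent on $\mathcal T$, so both facts apply to every limit point of the coefficients. Since $\xi_i=0$ on $S$, we obtain
$$\|b_{e_i}^\sigma\|\to1,\qquad b_{e_i}^\sigma+b_{e_{i+1}}^\sigma\to0\qquad\text{whenever }i,i+1\in S.$$
The four choices of $S$ cover all five consecutive pairs. This is impossible, because the cycle is odd. □

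### 4.3 The Matching Lower Bound

**Proposition 4.2** *Fix $m\ge4$ and $k$. Every $\varepsilon$-dense $(N,k)$-sum in $\mathcal{CP}^{m+1}$ satisfies $N=\Omega(\log^{m-2}(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof.* All constants below depend only on $m$ and $k$. Let $L:=\frac14\ln(1/\varepsilon)$. For each summand $\mathcal J$, define
$$\mathcal U(\mathcal J):=\{u\in\mathbb R^m:\ \mathcal J\ \ \exp(-L)\text{-reaches }\exp(u)\},$$
where $\exp$ acts coordinatewise. If $Y=\sum_iY^i$ satisfies $\psi_x(Y)<\varepsilon Y_{00}$, then so does some $Y^i$. It follows that the sets $\mathcal U(\mathcal J)$ cover $[-L,0]^m$. It therefore suffices to show that each such set $\mathcal U$ has volume $O(L^2)$ inside this cube.

By quantifier elimination, with the data of $\mathcal J$ and $\exp(-L)$ as parameters, membership in $\mathcal U$ is determined by the signs of $O(1)$ nonzero polynomials $P(x)=\sum_\lambda p_\lambda x^\lambda$ of bounded degree at $x=\exp(u)$. Let $P^*(u):=\max_\lambda|p_\lambda|\exp(\lambda^Tu)$. Call a hyperplane in $u$-space a *wall* if two distinct nonzero terms of some $P$ have equal absolute values on it. There are $O(1)$ walls, and their normals come from a fixed finite set of integer vectors. Let $\mathcal A$ be the union of the planes obtained by intersecting $m-2$ walls with independent normals.

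We claim that there are constants $c,r_0>0$ such that
$$u\in\mathcal U,\quad r_0\le r\le L,\quad\operatorname{dist}(u,\mathcal A)\ge r\quad\Longrightarrow\quad|P(\exp u)|\le\exp(-cr)P^*(u)\ \text{ for some }P.\tag{13}$$

For a small constant $c_1>0$, the normals of the walls within distance $c_1r$ of $u$ span at most $m-3$ dimensions. Otherwise, $u$ would be at distance less than $r$ from $\mathcal A$. Hence some three-dimensional rational subspace $V$, taken from a fixed finite list, is parallel to all these walls.

Let $\lambda$ be the exponent of a largest term of $P$ at $u$. Under a shift by $v\in V$, every term whose wall with this term is nearby is multiplied by $\exp(\lambda^Tv)$. Every other term has absolute value at most $\exp(-c_1r)P^*(u)$ at $u$. Thus, for a small constant $c_2>0$,
$$\exp(-\lambda^Tv)\,P(\exp(u+v+v'))=P(\exp u)+O\big(\exp(-c_1r/2)+\|v'\|\big)P^*(u)$$
whenever $v\in V$, $\|v\|\le c_2r$ and $\|v'\|\le1$.

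Suppose that the conclusion of (13) fails, where $c<c_1/2$ and $r_0$ is large. Then no sign changes for $\|v'\|\le\exp(-2cr)$, so all these points $u+v+v'$ lie in $\mathcal U$. Rescale so that $u=0$, and keep four coordinates onto which $V$ projects injectively. The image of $V$ is a hyperplane $\nu^\perp$, where $\nu\in\mathbb Z^4$ comes from a finite list.

The projected cone $\eta$-reaches every point of the set in Lemma 4.2, with $\delta=\exp(-3cr)$ and $\eta=\exp(-c_3r)$. Here $c_3\in(0,1]$ does not depend on $c$. For sufficiently small $c$, this contradicts Lemma 4.2, and (13) follows.

We next use the Remez-type inequality of [6]. For a polynomial $P$ of degree at most $D$, a convex body $K\subset\mathbb R^m$, and a measurable set $E\subseteq K$, it states that
$$\sup_K|P|\le(4m\operatorname{vol}K/\operatorname{vol}E)^D\sup_E|P|.$$
Rescale $x$ so that a given unit cube in $u$-space becomes $[1,\exp(1)]^m$. On this cube, $P^*$ is comparable to $\sup|P|$. By (13), a unit cube at distance at least $r$ from $\mathcal A$, where $0\le r\le L$, therefore meets $\mathcal U$ in volume $O(\exp(-c'r))$ for a constant $c'>0$.

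Among the integer unit cubes meeting $[-L,0]^m$, there are $O((r+1)^{m-2}L^2)$ at a distance in $[r,r+1)$ from $\mathcal A$. Hence
$$\operatorname{vol}(\mathcal U\cap[-L,0]^m)=O\Big(L^2\sum_{r\ge0}(r+1)^{m-2}\exp(-c'r)+L^m\exp(-c'L)\Big)=O(L^2).\qquad\square$$

**Corollary 4.1** *Fix $n\ge m$.*

*(i) If $m\le3$, a single cone of finite size is $(m,\tau)$-universal for all $\tau$.*

*(ii) If $m\ge4$ and $k\ge6m$ is fixed, the least $N$ for which an $(m,\tau)$-universal $(N,k)$-sum exists in $\mathcal{CP}^{n+1}$ is $\Theta(\tau^{m-2})$ as $\tau\to\infty$.*

*Proof.* The lower bound in (ii) follows from Propositions 2.1 and 4.2.

Given a feasible instance, fix the binary variables at feasible values, and let $O$ be the set of those equal to one. Take a basic feasible solution in the remaining variables. Its support $S$ has at most $m$ elements. By Cramer's rule, its positive entries lie in $[2^{-\ell},2^\ell]$ with $\ell=O(\tau)$.

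The resulting point $x\in F$ satisfies $[1;x]=T_{O,S}[1;x_S]$, where $T_{O,S}$ is a zero-one matrix. For $|S|\le3$, let $\mathcal J_S:=\mathcal{CP}^{|S|+1}$. Otherwise, let $\mathcal J_S$ be the cone of Proposition 4.1. The sum of the cones $T_{O,S}\mathcal J_ST_{O,S}^T$ over the at most $3^n$ pairs $(O,S)$ contains $M(x)$. This proves (i) and the upper bound in (ii). □

### 4.4 Implications for Error Bounds

For a fixed feasible region, we define the *error* of $\mathcal I$ as the supremum of the gap between the optimal value of the inner approximation and that of the original problem. The supremum is taken over all objectives with $|Q_{ij}|\le1$ and $|c_j|\le1$. Below, $C$ is the constant of Proposition 3.1.

#### 4.4.1 Standard Quadratic Programs

Minimizing $x^TQx$ over the unit simplex in $\mathbb R^n$ is equivalent to minimizing $\langle Q,X\rangle$ subject to $e^TXe=1$ and $X\in\mathcal{CP}^n$. For fixed $n$, the bound in [21] is $O(1/r)$ with $O(r^{n-1})$ generators.

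**Corollary 4.2** *Fix $n\ge5$. For standard quadratic programs in $n$ variables, every inner approximation of size at most $k$, where $k\ge2$, has error $\Omega(2^{-k^C})$. For fixed $k\ge6n$, the infimum of the error over all $(N,k)$-sums in $\mathcal{CP}^n$ is $\exp(-\Theta(N^{1/(n-3)}))$.*

*Proof.* Let $m=n-1$, index the coordinates from zero, and suppose that the error is less than $\varepsilon$. For $x\in[0,1]^m$, the objective $\psi_x/m$ is admissible and has optimal value zero. Hence some $X\in\mathcal I$ satisfies $e^TXe=1$ and $\psi_x(X)<m\varepsilon$. Its Gram vectors satisfy
$$1=\Big\|\sum_jv_j\Big\|\le n\|v_0\|+m\sqrt\varepsilon.$$
For small $\varepsilon$, it follows that $X_{00}\ge1/(4n^2)$, so $\mathcal I$ is $4n^3\varepsilon$-dense. Both lower bounds now follow, from Proposition 3.1 applied to the first five coordinates and from Proposition 4.2.

Every point of the simplex is within $O(2^{-\ell})$ of a point $u$ of the simplex with $u\ge2^{-\ell}e$. The cone of Proposition 4.1 contains $uu^T$, which gives the upper bound. □

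#### 4.4.2 Box-Constrained Quadratic Programs

We write $0\le x\le e$ with slack variables and use (CP), so that $\mathcal I\subseteq\mathcal{CP}^{2n+1}$. A grid with $(\kappa+1)^n$ points has error $O(1/\kappa)$ by [21], and in fact $O(1/\kappa^2)$ by [8].

**Corollary 4.3** *Fix $n\ge4$. For box-constrained quadratic programs in $n$ variables, every inner approximation of size at most $k$, where $k\ge2$, has error at least $2^{-k^C}$. For fixed $k\ge6n$, the infimum of the error over all $(N,k)$-sums in $\mathcal{CP}^{2n+1}$ is $\exp(-\Theta(N^{1/(n-2)}))$.*

*Proof.* Suppose that the error is less than $\varepsilon$. The objectives $x^Tx-2\bar x^Tx$, with $\bar x\in[0,1]^n$, show that deleting the slack coordinates leaves an $\varepsilon$-dense cone. Propositions 3.1 and 4.2 give the lower bounds.

For the upper bound, triangulate the box, as in [2]. For each simplex, let $T$ be the nonnegative matrix with columns $[1;v;e-v]$, where $v$ ranges over its vertices. Add the images of the cone of Proposition 4.1 under the maps $Y\mapsto TYT^T$. The sum contains $M([x;e-x])$ whenever the barycentric coordinates of $x$ in some simplex are all at least $2^{-\ell}$. Its error is therefore $O(2^{-\ell})$. □

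## 5 Concluding Remarks

In fixed dimension, three equality constraints can be handled by one semidefinite inner approximation, regardless of the data. From four constraints on, the least size lies between two powers of the bit length. For sums of cones of fixed size $k\ge6m$, the exact order is $\tau^{m-2}$.

We have not determined the exponent for general semidefinite representations. Our results place it between a small absolute constant and $m-2$. The proof of Proposition 4.2 relies on assigning each point to one summand, so it does not apply to representations whose blocks share auxiliary variables. It would be interesting to know whether such sharing can reduce the size below the order $\tau^2$ for four constraints.
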